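# A Short Proof of the Profit Bias Formula in the Data-Driven Newsvendor Model

Claude

*Autonomous unpublished manuscript*

In this paper we give a short, elementary proof of the theorem of Siegel and Wagner (2023) on profit estimation in the data-driven Newsvendor Model. The theorem states that the in-sample profit of the Sample Average Approximation (SAA) order quantity exceeds its true expected profit, on average, by $c(1-c/p)/(nf(y^*))+o(1/n)$. Here $p$ is the price, $c$ the cost, $n$ the sample size, and $f(y^*)$ the demand density at the optimal order quantity. Our proof counts the observations below a demand level, which gives the bias exactly, and then takes the limit using Markov's inequality. It requires only a finite mean and a density that is continuous and positive at $y^*$. The asymptotic unbiasedness of Siegel and Wagner's adjusted profit estimate follows as a consequence. The exact formula also covers discrete demand.

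*Key words:* Newsvendor, estimation bias, order statistics, sample average approximation

## 1. Introduction

In this paper we give a simple derivation of the amount by which a Newsvendor overestimates profit when one sample of demand is used both to choose an order quantity and to evaluate it. Siegel and Wagner (2023, Theorem 1) found the leading term of this bias. Their proof divides sales into overage and underage parts and expands each using Taylor series and the conditional distributions of order statistics. It takes ten auxiliary lemmas and two propositions, after which two terms of order $1/n$ cancel.

We instead compare in-sample and out-of-sample sales one demand level at a time. At a level $t$, the two differ only when a single observation decides whether the order quantity exceeds $t$. This event has a binomial probability, and integrating over $t$ gives the bias exactly. The probability is negligible unless $t$ is near the optimal order quantity, and the theorem follows.

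### 1.1. Contributions

Our paper makes three contributions:

- We prove Siegel and Wagner's bias theorem in full, under weaker assumptions. The tools are symmetry, the formula $E(Z)=\int_0^\infty P(Z>t)\,dt$ for $Z\ge 0$, and Markov's inequality. No Taylor expansion, central limit theorem, or asymptotic result about order statistics is used.
- We deduce their second theorem, that the adjusted profit estimate is asymptotically unbiased, for every window half-width $m=o(n)$, including a constant one.
- Our intermediate formula for the bias is exact for every sample size and every demand distribution with a finite mean. It contains their exact result for exponential demand, and it gives the bias for discrete demand, which they studied by simulation.

### 1.2. Literature Review

We know of one other derivation of the theorem. Iyengar et al. (2023, Section 5.2) recovered it from a general bias formula for data-driven optimization, which rests on influence function expansions and a second-order Taylor analysis. Their framework reaches far beyond the Newsvendor Model. In contrast, our argument is specific to this model and needs neither expansion. Ko et al. (2009) derived the first-order bias of the empirical conditional tail expectation. In Newsvendor terms, this compares in-sample profit with the optimal profit, whereas our benchmark is the true profit of the order actually placed.

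The work closest to ours in method is Besbes and Mouchtaki (2023, Proposition 1), who wrote the out-of-sample cost of an order statistic as an integral, over demand levels, of a polynomial in the distribution function. We use the same type of representation for the difference between in-sample and out-of-sample sales, where the polynomial reduces to a single binomial term.

Our remaining ingredients are also familiar. Expressing a generalization gap through the effect of one observation is standard in learning theory (Bousquet and Elisseeff 2002). At a fixed demand level, our identity is a form of de Moivre's binomial summation formula (see Diaconis and Zabell 1991). The resulting integral is the one that Pearson (1902) obtained for the expected gap between consecutive order statistics. The limit is taken as in Bernstein's proof of the Weierstrass approximation theorem, using the fourth-moment bound from Cantelli's proof of the strong law. Our contribution is to combine these ideas into a short proof, and we do not assume any of the cited results.

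**Paper Outline:** Section 2 sets up the model. Section 3 derives the bias and its correction. Section 4 specializes the exact formula to exponential and discrete demand, and Section 5 concludes. The proofs are collected in the appendix.

## 2. Preliminaries

A Newsvendor buys at unit cost $c$ and sells at unit price $p$, where $p>c>0$, and we write $q\triangleq 1-c/p$. The past demands $X_1,\ldots,X_n$ and the future demand $X$ are independent and nonnegative, with common distribution function $F$ and finite mean $\mu$. The optimal order quantity is $y^*\triangleq\min\{y:F(y)\ge q\}$. Our asymptotic results use the following condition, under which $F(y^*)=q$.

**Assumption 1.** *$F$ has a density $f$, and $f$ is continuous and positive at $y^*$.*

Siegel and Wagner (2023) assume finite moments and a density with a bounded, continuous derivative, and their formula presupposes $f(y^*)>0$. Their setting is therefore contained in ours.

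Let $X_{(1)}\le\cdots\le X_{(n)}$ be the ordered sample, and let the order quantity be $Y\triangleq X_{(k)}$. The SAA order quantity has rank $k=\lceil nq\rceil$, but it is convenient to allow any $k\in\{1,\ldots,n\}$. The naive profit estimate and the true expected profit are

$$
\hat\pi_{naive}\triangleq\frac pn\sum_{i=1}^n\min\{X_i,Y\}-cY
\qquad\text{and}\qquad
\pi_{true}\triangleq E\big(p\min\{X,Y\}-cY\big).
$$

Since $Y\le X_1+\cdots+X_n$, all of these random variables have finite means.

## 3. The Profit Bias Follows from a Counting Argument

We state the theorem in Section 3.1 and derive it in Section 3.2. Section 3.3 treats the adjusted estimate, and Section 3.4 interprets the argument.

### 3.1. The Statement of the Theorem

Let $Bias_{profit}\triangleq E(\hat\pi_{naive})-\pi_{true}$. The purchasing costs cancel, and by symmetry every $\min\{X_i,Y\}$ has the same mean. Hence $Bias_{profit}=pB(n,k)$, where

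$$
B(n,k)\triangleq E\big(\min\{X_1,Y\}\big)-E\big(\min\{X,Y\}\big) \tag{1}
$$

is the sales bias. Theorem 1 of Siegel and Wagner (2023) is the case $k=\lceil nq\rceil$ of the following result.

**Theorem 1.** *If Assumption 1 holds and $k/n\to q$, then*

$$
B(n,k)=\frac{1}{nf(y^*)}\left(\frac cp\right)\left(1-\frac cp\right)+o\left(\frac1n\right),
$$

*and therefore*

$$
Bias_{profit}=\frac{c}{nf(y^*)}\left(1-\frac cp\right)+o\left(\frac1n\right).
$$

### 3.2. The Derivation of the Theorem

For $t\ge0$, let $N_t$ count how many of $X_2,\ldots,X_n$ are at most $t$, and define the weight

$$
w_n(t)\triangleq nP(N_t=k-1).
$$

Lemma 1 shows that this weight is normalized and concentrates at $y^*$.

**Lemma 1.** *Under the hypotheses of Theorem 1:*

- *(a) $\int_0^\infty f(t)w_n(t)\,dt=1$.*
- *(b) For each $\delta>0$, $\ \sup_{|t-y^*|\ge\delta}w_n(t)\to0$ as $n\to\infty$.*

Proposition 1 expresses the bias exactly in terms of the same weight. It does not require Assumption 1.

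**Proposition 1.** *For all $1\le k\le n$,*

$$
nB(n,k)=\int_0^\infty F(t)[1-F(t)]\,w_n(t)\,dt. \tag{2}
$$

Near $y^*$, the function $F(1-F)$ is close to $q(1-q)/f(y^*)$ times $f$. Theorem 1 follows by comparing Equation (2) with Lemma 1(a).

### 3.3. Removing the Bias

For an integer $m\ge1$, Siegel and Wagner (2023) estimate $1/f(y^*)$ by $n(X_{(k+m)}-X_{(k-m)})/(2m)$. This leads to their adjusted profit estimate

$$
\hat\pi_{adjusted}\triangleq\hat\pi_{naive}-pq(1-q)\,\frac{X_{(k+m)}-X_{(k-m)}}{2m}.
$$

They justify it through published consistency results for the density estimate. We can instead compute its mean directly. Since $N_t$ is binomial, Equation (2) reads

$$
B(n,k)=\binom{n-1}{k-1}\int_0^\infty F(t)^k[1-F(t)]^{n+1-k}\,dt. \tag{3}
$$

The expected gap between consecutive order statistics is a multiple of an integral of the same form, so Theorem 1 applies to it as well.

**Theorem 2.** *Under the hypotheses of Theorem 1, if $m\ge1$ and $m/n\to0$, then*

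$$
E(\hat\pi_{adjusted})=\pi_{true}+o(1/n).
$$

### 3.4. Interpretation of the Argument

Each observation may be viewed as a vote on whether to stock the unit at position $t$. When $N_t=k-1$, the observation $X_1$ casts the deciding vote, and the unit is stocked exactly when $X_1>t$. Evaluated against $X_1$, this unit sells whenever it is stocked. Evaluated against future demand, it is stocked but left unsold with probability $[1-F(t)]F(t)$. Equation (2) adds up these unsold units, which the naive estimate records as sales.

## 4. Exact Results for Exponential and Discrete Demand

Equation (3) is easy to evaluate in two cases that Siegel and Wagner (2023) treated separately.

**Corollary 1.** *Let $1\le k\le n$.*

- *For exponential demand with mean $\mu$, $\ Bias_{profit}=\dfrac{pk\mu}{n(n+1)}$.*
- *For integer-valued demand, $\ Bias_{profit}=p\dbinom{n-1}{k-1}\displaystyle\sum_{j=0}^\infty F(j)^k[1-F(j)]^{n+1-k}$.*

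The first formula is the bias in their Proposition 4. The second can be compared with the simulations in their Section 6.1, taking $p=5$, $c=3$, $n=25$, and $k=10$. For uniform demand on $\{0,\ldots,10\}$ it gives 0.501, against their simulated 0.511 (standard error 0.014). For binomial demand with 10 trials and success probability 0.5 it gives 0.212, against their 0.204 (standard error 0.008).

## 5. Conclusion

In this paper we derived the Newsvendor profit bias from one exact identity and one tail bound, and we obtained the validity of the bias correction as a consequence. The identity holds for discrete demand too, but Theorem 2 relies on a density. Finding a good data-driven estimate of the sum in Corollary 1 is a natural next step.

## Appendix. Proofs

**Proof of Lemma 1.** (a) Conditioning on $X_1=t$ shows that $\int_0^\infty f(t)P(N_t=k-1)\,dt$ is the probability that $X_1$ has rank $k$ in the sample. Ties have probability zero, so by symmetry this probability is $1/n$.

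(b) Because $F$ is nondecreasing and $f$ is positive near $y^*$, there is an $\eta>0$ such that $|F(t)-q|\ge2\eta$ whenever $|t-y^*|\ge\delta$. We have $E(N_t)=(n-1)F(t)$ and $k/n\to q$. Hence, for large $n$ and all such $t$ simultaneously,

$$
|k-1-E(N_t)|\ge 2\eta n-|k-nq|-1\ge\eta n.
$$

Now $N_t-E(N_t)$ is a sum of $n-1$ independent, mean-zero terms in $[-1,1]$. In the expansion of its fourth power, a product has mean zero unless its four indices are equal in pairs, and there are at most $3n^2$ products of that kind. Markov's inequality therefore gives

$$
w_n(t)\le n\,\frac{E\{[N_t-E(N_t)]^4\}}{(\eta n)^4}\le\frac{3}{\eta^4n}\to0. \qquad\square
$$

**Proof of Proposition 1.** Fix $t\ge0$. The event $Y>t$ occurs exactly when at most $k-1$ of $X_1,\ldots,X_n$ are at most $t$. Since $X$, $X_1$, and $N_t$ are independent, conditioning on $N_t$ gives three cases:

| Case | $Y>t$ holds | $P(\min\{X_1,Y\}>t\mid N_t)$ | $P(\min\{X,Y\}>t\mid N_t)$ |
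|---|---|---|---|
| $N_t<k-1$ | always | $1-F(t)$ | $1-F(t)$ |
| $N_t=k-1$ | exactly when $X_1>t$ | $1-F(t)$ | $[1-F(t)]^2$ |
| $N_t>k-1$ | never | $0$ | $0$ |

The two probabilities differ only in the middle case, so

$$
P(\min\{X_1,Y\}>t)-P(\min\{X,Y\}>t)=F(t)[1-F(t)]\,P(N_t=k-1).
$$

By Equation (1), the integral of the left side over $t\ge0$ is $B(n,k)$. Multiplying by $n$ gives Equation (2). $\square$

**Proof of Theorem 1.** Let $L\triangleq q(1-q)/f(y^*)$ and fix $\varepsilon>0$. The ratio $F(1-F)/f$ is continuous at $y^*$, where it equals $L$. Thus there is a $\delta>0$ such that $|F(1-F)-Lf|\le\varepsilon f$ for $|t-y^*|<\delta$. Proposition 1 and Lemma 1(a) give

$$
nB(n,k)-L=\int_0^\infty\big[F(1-F)-Lf\big]\,w_n\,dt.
$$

By Lemma 1(a), the region $|t-y^*|<\delta$ contributes at most $\varepsilon$ in absolute value. Elsewhere we use $|F(1-F)-Lf|\le(1-F)+Lf$, whose right side integrates to $\mu+L$ over $[0,\infty)$. Therefore

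$$
|nB(n,k)-L|\le\varepsilon+(\mu+L)\sup_{|t-y^*|\ge\delta}w_n(t).
$$

The supremum tends to zero by Lemma 1(b), and $\varepsilon$ is arbitrary, so $nB(n,k)\to L$. This is the sales formula, and multiplying by $p$ gives the profit formula. $\square$

**Proof of Theorem 2.** For $1\le j\le n-1$, we have $X_{(j)}\le t<X_{(j+1)}$ precisely when exactly $j$ observations are at most $t$. Integrating the probability of this event over $t$, and comparing with Equation (3) for sample size $n-1$, we find

$$
nE\big(X_{(j+1)}-X_{(j)}\big)=n\binom nj\int_0^\infty F^j(1-F)^{n-j}\,dt=\frac{n^2}{j(n-j)}\,(n-1)B(n-1,j). \tag{4}
$$

By Theorem 1, the right side tends to $1/f(y^*)$ along every sequence of ranks with $j/n\to q$.

For large $n$ we have $1\le k-m$ and $k+m\le n$. The quantity $nE(X_{(k+m)}-X_{(k-m)})/(2m)$ is then the average of Expression (4) over $j=k-m,\ldots,k+m-1$, so it lies between the smallest and the largest of these terms. Since $m/n\to0$, the ranks attaining both extremes satisfy $j/n\to q$, and the average also tends to $1/f(y^*)$. Consequently,

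$$
E(\hat\pi_{naive})-E(\hat\pi_{adjusted})=\frac{pq(1-q)}{nf(y^*)}+o\left(\frac1n\right).
$$

By Theorem 1, the right side equals $E(\hat\pi_{naive})-\pi_{true}+o(1/n)$, which proves the claim. $\square$

**Proof of Corollary 1.** For exponential demand, substitute $u=F(t)$ in Equation (3), so that $dt=\mu\,du/(1-u)$. This gives

$$
B(n,k)=\mu\binom{n-1}{k-1}\int_0^1u^k(1-u)^{n-k}\,du=\mu\binom{n-1}{k-1}\frac{k!\,(n-k)!}{(n+1)!}=\frac{k\mu}{n(n+1)}.
$$

For integer-valued demand, $F$ equals $F(j)$ on each interval $[j,j+1)$, so the integral in Equation (3) is the stated sum. In both cases, multiplying by $p$ gives the profit bias. $\square$
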